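\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathcal{N}_r}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\hSig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\tth}{\widetilde{\boldsymbol{\theta}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\hD}{\widehat{\mathbf{D}}}
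\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\tI}{\widetilde{\mathbf{I}}}
\newcommand{\zero}{\mathbf{0}}

\title{A Compactness Proof for Covariance-Corrected Permutation Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without exchangeability, a vector of permutation statistics usually has the wrong limiting covariance matrix. Munko and Sattler repair this, even for singular matrices, by combining estimated eigenvalue decompositions with random signs or rotations. They prove two consistency theorems by aligning estimated and true eigenvectors through Davis--Kahan bounds and then controlling three error terms.
We give one short proof of both theorems that needs no perturbation theory for eigenvectors. Since the orthogonal group is compact, the estimated eigenbasis converges in distribution along subsequences. Every such limit is an exact eigenbasis, and for an exact eigenbasis the corrected Gaussian vector has exactly the desired law. The theorems are obtained in their original generality, including conditional convergence in outer probability.
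\end{abstract}

\section{Introduction}
Permutation tests hold their level exactly for exchangeable data \cite{hemerik}, and studentization often keeps them asymptotically valid for other data \cite{janssen, chung2013}. When several hypotheses are tested at once, the dependence between the statistics matters as well, and studentizing them one by one does not reproduce it. Prepivoting \cite{chung2016} solves this problem at the price of nested resampling.

Munko and Sattler \cite{MS} instead transform the permuted estimator linearly, so that its limiting covariance matrix $\Sig^\pi$ is replaced by the limiting covariance matrix $\Sig$ of the original estimator. If $\Sig^\pi$ is invertible (their case~1), consistency follows from the continuous mapping theorem. Their main results, Theorems~1 and~2 in \cite{MS}, allow singular $\Sig^\pi$. They require either distinct positive eigenvalues (case~2) or a known rate for the estimator of $\Sig^\pi$ (case~3). The difficulty is that the estimated eigenvectors need not converge and may depend on the permuted estimator.

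To our knowledge, the proofs in \cite{MS} are the only ones available. They use two versions of the Davis--Kahan theorem from \cite{yu} to align the estimated eigenvectors with the true ones. The bounded Lipschitz distance to the target law is then split into three terms, and the alignment matrix is removed by the invariance of the random signs or rotations. This is carried out once for each case.

Our contribution is to pass to the limit first and to use invariance afterwards. In the limit there is nothing to approximate, and the difficulty reduces to one identity in distribution, equation~\eqref{eq:key} below. As a result,
\begin{itemize}
\item no perturbation bound or continuity statement for eigenvectors or eigenprojections is needed,
\item no alignment matrix is constructed for finite samples, and the three-term decomposition disappears,
\item signs and rotations are covered by the same argument.
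\end{itemize}

The procedures and the idea that Haar invariance absorbs the choice of eigenvectors are due to \cite{MS}. We also follow \cite{MS} in using Weyl's inequality to detect equal eigenvalues and in the treatment of asymptotic measurability, but we use no result of that paper. The remaining devices are classical. Random limits of eigenvector matrices under repeated eigenvalues go back to Anderson \cite{anderson}, and subsequences along which such matrices converge are used, for example, in \cite{andrews}. Checking a resampling limit along deterministic sequences is the triangular array method of bootstrap theory \cite{beran}; see \cite{kojevnikov} for related pathwise arguments with conditional laws.

The paper is organized as follows. Section~\ref{sec:methods} states the two theorems and a common generalization. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:discussion} a discussion. The proofs are given in Appendix~\ref{sec:proofs}.

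\section{Methodology}\label{sec:methods}
We describe the setting of \cite{MS} in Section~\ref{ssec:notation} and the two corrections in Sections~\ref{ssec:distinct} and~\ref{ssec:rate}, keeping the original numbering of the cases. Section~\ref{ssec:common} isolates what they have in common.

\subsection{Notation}\label{ssec:notation}
A prime denotes transposition, $\mathbf A^+$ the Moore--Penrose inverse, $\|\cdot\|$ the Euclidean or spectral norm, and $O(m)$ the group of orthogonal $m\times m$ matrices. The dimension $r$ is fixed, and limits are taken as $n\to\infty$.

\paragraph{Permutation}
Let $\hth^\pi$ be a permutation estimator with values in $\mathbb R^r$. Let $\Sig,\Sig^\pi$ and their estimators $\hSig,\hSig^\pi$ be symmetric positive semi-definite $r\times r$ matrices, and write
\[
\Sig=\bU\bD\bU',\qquad \Sig^\pi=\bU^\pi\bD^\pi\bU^{\pi\prime},\qquad
\hSig=\hU\hD\hU',\qquad \hSig^\pi=\hU^\pi\hD^\pi\hU^{\pi\prime}.
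\]
In each decomposition, the outer factors are orthogonal and the middle factor is diagonal with non-increasing entries. The diagonal entries of $\bD^\pi$ and $\hD^\pi$ are called $d_i$ and $\widehat d_i$.

We work on a product space $\Omega_1\times\Omega_2$ with probability measure $Q_1\otimes Q_2$. The data are defined on $\Omega_1$. The random permutation and the auxiliary signs or rotations are random variables on $\Omega_2$. The matrices $\hSig,\hU$ are functions of the data, while $\hth^\pi,\hSig^\pi,\hU^\pi$ are functions of the data and the permutation. As in \cite{MS}, for fixed data, $\hth^\pi$, $\hU^\pi$ and the corrected estimators $\tth^\pi$ below are taken to be measurable functions of these random variables. Measurability in the data is not required.

\paragraph{Conditional convergence}
We write $\E_2$ and $\mathcal L_2$ for expectation and law under $Q_2$ with the data held fixed, $\E$ for expectation under $Q_1\otimes Q_2$, and $\xrightarrow{P}$ for convergence in outer probability. Let $BL_1$ be the set of $1$-Lipschitz functions $h:\mathbb R^r\to[-1,1]$. The distance $d_{BL}(\mu,\nu):=\sup_{h\in BL_1}|\int h\,\mathrm d\mu-\int h\,\mathrm d\nu|$ metrizes weak convergence. Conditional weak convergence in outer probability, $\bY_n\xrightarrow{d^*}\nu$, means that
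\begin{align}
&d_{BL}\big(\mathcal L_2(\bY_n),\nu\big)\to0\quad\text{in outer $Q_1$-probability, and}\label{eq:law}\\
&\E\big[h(\bY_n)^*-h(\bY_n)_*\big]\to0\quad\text{for all }h\in BL_1.\label{eq:meas}
\end{align}
The asterisks denote minimal measurable majorants and maximal measurable minorants on $\Omega_1\times\Omega_2$. In \cite{MS}, the second condition reads $\E_2[h(\bY_n)^*-h(\bY_n)_*]\to0$ in probability, which is equivalent because these variables are non-negative and bounded. A sequence is \emph{asymptotically measurable} if \eqref{eq:meas} holds for all bounded continuous $h$.

\paragraph{Assumptions}
The following conditions are among the hypotheses of both theorems in \cite{MS}. The further conditions imposed there on the original estimator, the nuisance parameters and the test statistics will not be needed.

\begin{ass}\label{ass:main}\leavevmode
\begin{enumerate}
\item \textbf{Permutation limit}: $\sqrt n\,\hth^\pi\xrightarrow{d^*}\N(\zero,\Sig^\pi)$.
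\item \textbf{Consistency}: $\hSig\xrightarrow{P}\Sig$ and $\hSig^\pi\xrightarrow{P}\Sig^\pi$.
\item \textbf{Ranks}: $\rank(\Sig)\le\widetilde r:=\rank(\Sig^\pi)$.
\item \textbf{Measurability}: $\hU$ and $\hU^\pi$ are asymptotically measurable.
\end{enumerate}
\end{ass}

\subsection{Case 2: Random Signs}\label{ssec:distinct}
An eigenvector of a simple eigenvalue is determined up to its sign, and the first correction randomizes this sign.

\begin{ass}\label{ass:distinct}
The positive eigenvalues of $\Sig^\pi$ are distinct, and $\min\{\rank(\hSig),\rank(\hSig^\pi)\}\le\widetilde r$ holds with inner probability tending to one.
\end{ass}

\begin{theorem}[Theorem~1 in \cite{MS}]\label{thm:distinct}
Let $\bR$ be a diagonal matrix of i.i.d.\ uniform signs, independent of the data and the permutation, and set
\[
\tth^\pi:=\hU\hD^{1/2}((\hD^\pi)^{1/2})^+\bR\,\hU^{\pi\prime}\hth^\pi .
\]
If Assumptions~\ref{ass:main} and~\ref{ass:distinct} hold, then $\sqrt n\,\tth^\pi\xrightarrow{d^*}\N(\zero,\Sig)$.
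\end{theorem}

\subsection{Case 3: Random Rotations}\label{ssec:rate}
The second correction estimates the multiplicities of the eigenvalues and rotates each estimated eigenspace at random.

\begin{ass}\label{ass:rate}
A known sequence $r_n\to\infty$ satisfies $r_n\|\hSig^\pi-\Sig^\pi\|\xrightarrow{P}0$.
\end{ass}

Fix $\varepsilon>0$. Let $i_1<\dots<i_J$ be the indices $i\in\{2,\dots,r\}$ with $r_n(\widehat d_{i-1}-\widehat d_i)>\varepsilon$, and put $i_0:=1$ and $i_{J+1}:=r+1$. For $1\le m\le r$ and $0\le j<r$, let $\bR_{m;j}$ be Haar distributed on $O(m)$. These matrices are independent of each other, of the data and of the permutation. Define
\[
\bR_\varepsilon:=\bigoplus_{j=0}^J\bR_{i_{j+1}-i_j;j},\qquad\text{with the last block replaced by zero if }r_n\widehat d_r\le\varepsilon .
\]

\begin{theorem}[Theorem~2 in \cite{MS}]\label{thm:rate}
Set
\[
\tth^\pi:=\hU\hD^{1/2}((\hD^\pi)^{1/2})^+\bR_\varepsilon\hU^{\pi\prime}\hth^\pi .
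\]
If Assumptions~\ref{ass:main} and~\ref{ass:rate} hold, then $\sqrt n\,\tth^\pi\xrightarrow{d^*}\N(\zero,\Sig)$.
\end{theorem}

\subsection{Both Cases: Invariant Corrections}\label{ssec:common}
Only two properties of the matrix between $\hU$ and $\hU^{\pi\prime}$ matter in the limit. We call a random $r\times r$ matrix $\bM$ an \emph{invariant correction} if
\begin{equation}\label{eq:inv}
\bM\bD^\pi\bM'=\bD\qquad\text{and}\qquad \bM\bO\overset{d}{=}\bM\quad\text{for every $\bO\in O(r)$ that commutes with $\bD^\pi$.}
\end{equation}
The next lemma is the core of the proof. It concerns ordinary random variables and describes the situation for a fixed sequence of data sets. Note that $\bV_n$ and $\bT_n$ may be arbitrarily dependent.

\begin{lemma}\label{lem:core}
Let $\bU_n\in O(r)$ be deterministic, and let $(\bV_n,\bT_n)$ be random elements of $O(r)\times\mathbb R^r$ such that
\[
\bU_n\bD\bU_n'\to\Sig,\qquad \bV_n\bD^\pi\bV_n'\xrightarrow{P}\Sig^\pi,\qquad \bT_n\xrightarrow{d}\N(\zero,\Sig^\pi).
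\]
If $\bM$ is an invariant correction independent of each $(\bV_n,\bT_n)$, then $\bU_n\bM\bV_n'\bT_n\xrightarrow{d}\N(\zero,\Sig)$.
\end{lemma}

Its conditional version contains Theorems~\ref{thm:distinct} and~\ref{thm:rate}.

\begin{theorem}\label{thm:common}
Let $\bM$ be an invariant correction on $\Omega_2$, independent of the permutation, and let $\tth^\pi=\hU\hM\hU^{\pi\prime}\hth^\pi$ with $\|\hM-\bM\|\xrightarrow{P}0$. If Assumption~\ref{ass:main} holds, then $\sqrt n\,\tth^\pi\xrightarrow{d^*}\N(\zero,\Sig)$.
\end{theorem}

\section{Examples}\label{sec:examples}
The first example shows the role of the invariance in \eqref{eq:inv}. The second applies Theorem~\ref{thm:common} to a further correction. Neither is needed for the proofs.

\begin{example}[Dependence in the limit]
As in Example~4 of \cite{MS}, take $r=1$, $\Sig=\Sig^\pi=\bU_n=1$, a standard normal $\bT_n=Z$, and $\bV_n=\operatorname{sgn}(Z)$. The choice $\bM=1$ satisfies only the first half of \eqref{eq:inv} and gives $\bU_n\bM\bV_n'\bT_n=|Z|$. An independent uniform sign $\bM$ satisfies both halves, and $\bM|Z|$ is standard normal.
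\end{example}

\begin{example}[Known rank]\label{ex:rank}
Suppose that Assumption~\ref{ass:main} holds and that $\widetilde r\ge1$ is known. Draw a single independent Haar matrix $\mathbf G$ on $O(\widetilde r)$ and place it between the two diagonal factors:
\[
\hM:=\hD^{1/2}(\mathbf G\oplus\zero)((\hD^\pi)^{1/2})^+,\qquad
\bM:=\bD^{1/2}(\mathbf G\oplus\zero)((\bD^\pi)^{1/2})^+ .
\]
Only the first $\widetilde r$ eigenvalues enter, so $\|\hM-\bM\|\xrightarrow{P}0$ by Weyl's inequality \eqref{eq:weyl}. Assumption~\ref{ass:main}.3 gives $\bM\bD^\pi\bM'=\bD$. An orthogonal $\bO$ that commutes with $\bD^\pi$ also commutes with $((\bD^\pi)^{1/2})^+$ and has the form $\bO_1\oplus\bO_2$ with $\bO_1\in O(\widetilde r)$. Since $\mathbf G\bO_1\overset d=\mathbf G$, we get $\bM\bO\overset d=\bM$. Hence Theorem~\ref{thm:common} applies without distinct eigenvalues, a rate or a threshold. In the univariate ANOVA setting of \cite{MS}, $\widetilde r$ is the rank of the contrast matrix and is therefore known.
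\end{example}

\section{Discussion}\label{sec:discussion}
Both consistency theorems of Munko and Sattler follow from the compactness of the orthogonal group and the two properties in \eqref{eq:inv}. The assumptions that separate the two cases serve only to show that the implemented matrix is close to an invariant correction. Since the conclusions are unchanged, the applications to multiple tests in \cite{MS} carry over as they stand.

The compactness argument is qualitative and requires a fixed dimension, as do the theorems themselves. For error bounds or growing dimension, perturbation inequalities such as those in \cite{yu} remain the natural tool. We have not studied the small-sample behaviour of the correction in Example~\ref{ex:rank}.

\appendix
\section{Proofs}\label{sec:proofs}
We use Prokhorov's theorem, by which a tight sequence of laws on a Euclidean space has a weakly convergent subsequence, and Weyl's inequality for ordered eigenvalues,
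\begin{equation}\label{eq:weyl}
\|\hD-\bD\|\le\|\hSig-\Sig\|,\qquad \|\hD^\pi-\bD^\pi\|\le\|\hSig^\pi-\Sig^\pi\| .
\end{equation}
Non-measurable maps into Euclidean spaces are handled by two standard facts from \cite{vdVW}.
\begin{itemize}
\item[(F1)] If $\E[h(\bY_n)^*]$ and $\E[h(\bY_n)_*]$ tend to $\int h\,\mathrm d\nu$ for a probability measure $\nu$ and all $h\in BL_1$, then $\bY_n$ is asymptotically tight and asymptotically measurable (Theorem~1.3.4 and Lemma~1.3.8).
\item[(F2)] If each of finitely many sequences is asymptotically tight and asymptotically measurable, then so is their tuple (Lemmas~1.4.3 and~1.4.4).
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Since $O(r)$ is compact and $(\bT_n)$ is tight, every subsequence has a further subsequence along which $\bU_n\to\bU_\infty$ and $(\bV_n,\bT_n)\xrightarrow{d}(\bV,\bT)$. Along it,
\[
\bU_n\bM\bV_n'\bT_n\xrightarrow{d}\bU_\infty\bM\bV'\bT,
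\]
with $\bM$ independent of $(\bV,\bT)$. It suffices to show that this limit has law $\N(\zero,\Sig)$.

The hypotheses give $\bU_\infty\bD\bU_\infty'=\Sig$, $\bV\bD^\pi\bV'=\Sig^\pi$ almost surely, and $\bT\sim\N(\zero,\Sig^\pi)$. The orthogonal matrix $\bO:=\bV'\bU^\pi$ satisfies $\bO\bD^\pi\bO'=\bV'\Sig^\pi\bV=\bD^\pi$, so it commutes with $\bD^\pi$. Conditioning on $(\bV,\bT)$ and using \eqref{eq:inv}, we obtain
\begin{equation}\label{eq:key}
\bM\bV'\bT=\bM\bO\,\bU^{\pi\prime}\bT\overset{d}{=}\bM\,\bU^{\pi\prime}\bT .
\end{equation}
Given $\bM$, the right side is centered normal with covariance matrix $\bM\bD^\pi\bM'=\bD$. Thus $\bM\bV'\bT\sim\N(\zero,\bD)$, and multiplication by $\bU_\infty$ yields $\N(\zero,\Sig)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Write $\bT_n:=\sqrt n\,\hth^\pi$, $\bY_n:=\sqrt n\,\tth^\pi$ and $\bS_n:=\hU\bM\hU^{\pi\prime}\bT_n$.

\emph{Reduction to $\bS_n$, and condition \eqref{eq:meas}.}
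For $h\in BL_1$ we have $\E_2[h(\bT_n)_*]\le\E_2[h(\bT_n)]\le\E_2[h(\bT_n)^*]$. By Assumption~\ref{ass:main}.1, both bounds tend to $\int h\,\mathrm d\N(\zero,\Sig^\pi)$ in probability, and hence in mean. By (F1), $\bT_n$ is asymptotically tight and asymptotically measurable. In particular,
\[
\|\bY_n-\bS_n\|\le\|\hM-\bM\|\,\|\bT_n\|\xrightarrow{P}0,
\]
so $e_n:=\min\{2,\|\bY_n-\bS_n\|\}^*$ satisfies $\E[e_n]\to0$. As $|h(\bY_n)-h(\bS_n)|\le e_n$ for all $h\in BL_1$, replacing $\bY_n$ by $\bS_n$ changes the left sides of \eqref{eq:law} and \eqref{eq:meas} by at most $\E_2[e_n]$ and $2\E[e_n]$, respectively. It is therefore enough to treat $\bS_n$. This is a continuous function of $(\hU,\bM,\hU^\pi,\bT_n)$, which is asymptotically measurable by Assumption~\ref{ass:main}.4 and (F2). Hence $\bS_n$ satisfies \eqref{eq:meas}.

\emph{Condition \eqref{eq:law}.}
By \eqref{eq:weyl}, $\|\hU\bD\hU'-\Sig\|\le2\|\hSig-\Sig\|$, and likewise for the permutation matrices. Therefore
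\[
\Delta_n:=\min\big\{1,\ \|\hU\bD\hU'-\Sig\|+\|\hU^\pi\bD^\pi\hU^{\pi\prime}-\Sig^\pi\|\big\}\xrightarrow{P}0 .
\]
Consider the functions
\[
a_n:=\E_2[\Delta_n]+d_{BL}\big(\mathcal L_2(\bT_n),\N(\zero,\Sig^\pi)\big),\qquad
b_n:=d_{BL}\big(\mathcal L_2(\bS_n),\N(\zero,\Sig)\big)
\]
on $\Omega_1$. Since $\E_2[\Delta_n]\le\E_2[\Delta_n^*]$ and $\E[\Delta_n^*]\to0$, Assumption~\ref{ass:main}.1 shows that $a_n\to0$ in outer probability. Suppose that $b_n$ does not. Then there are $\eta>0$ and $n_1<n_2<\cdots$ with
\[
Q_1^*(b_{n_k}>\eta)>\eta>Q_1^*(a_{n_k}>1/k),
\]
so we can pick $\omega_k\in\Omega_1$ with $b_{n_k}(\omega_k)>\eta$ and $a_{n_k}(\omega_k)\le1/k$. At sample size $n_k$, fix the data at $\omega_k$. Then $\hU$ is deterministic, and $(\hU^\pi,\bT_{n_k})$ is a random variable on $\Omega_2$ independent of $\bM$. The three convergences required in Lemma~\ref{lem:core} hold as $k\to\infty$ because $a_{n_k}(\omega_k)\to0$. The lemma gives $b_{n_k}(\omega_k)\to0$, a contradiction.
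\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:distinct} and~\ref{thm:rate}]
Put $\bB:=\bD^{1/2}((\bD^\pi)^{1/2})^+$ and $\hB:=\hD^{1/2}((\hD^\pi)^{1/2})^+$, and let $\tI$ be the projection onto the first $\widetilde r$ coordinates. Split $\{1,\dots,r\}$ into the maximal consecutive blocks on which $d_i$ is constant, with sizes $m_0,\dots,m_q$. For Theorem~\ref{thm:distinct}, let $\bR$ be the sign matrix and $\hM:=\hB\bR$. For Theorem~\ref{thm:rate}, let $\bR:=\bigoplus_{j=0}^q\bR_{m_j;j}$ and $\hM:=\hB\bR_\varepsilon$. We check the hypotheses of Theorem~\ref{thm:common} for $\bM:=\bB\bR$.

\emph{$\bM$ is an invariant correction.}
In both cases, $\bR$ is orthogonal and block diagonal with independent blocks. Thus $\bM\bD^\pi\bM'=\bB\bD^\pi\bB=\bD\tI=\bD$, where the last step uses $\rank(\Sig)\le\widetilde r$. If $\bO\in O(r)$ commutes with $\bD^\pi$, then $(d_i-d_k)\bO_{ik}=0$ for all $i,k$, so $\bO$ is block diagonal too. The blocks of $\bR$ that belong to positive eigenvalues are Haar distributed; in Theorem~\ref{thm:distinct} they have size one, and a uniform sign is Haar distributed on $O(1)$. Multiplication by $\bO$ leaves their joint law unchanged. The remaining block, if there is one, is annihilated by $\bB$. Hence $\bM\bO\overset d=\bM$.

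\emph{$\hM$ approximates $\bM$.}
By \eqref{eq:weyl} and $d_i>0$ for $i\le\widetilde r$, we have $\hB\tI\xrightarrow{P}\bB$. So it suffices to show that $\hM=\hB\tI\bR$ with inner probability tending to one.

For Theorem~\ref{thm:distinct}, consider the event in Assumption~\ref{ass:distinct}. On it, one of $\hD,\hD^\pi$ vanishes beyond position $\widetilde r$, and so $\hB=\hB\tI$.

For Theorem~\ref{thm:rate}, set $d_{r+1}:=\widehat d_{r+1}:=0$ and let $i\in\{2,\dots,r+1\}$. For large $n$, each number $r_n(d_{i-1}-d_i)$ is either zero or greater than $2\varepsilon$. The event $2r_n\|\hSig^\pi-\Sig^\pi\|\le\varepsilon$ has inner probability tending to one, and on it \eqref{eq:weyl} gives
\[
r_n(\widehat d_{i-1}-\widehat d_i)>\varepsilon\iff d_{i-1}>d_i .
\]
For $i\le r$, this says that the estimated blocks are the true ones. For $i=r+1$, it says that the last block is replaced by zero exactly when $d_r=0$. Hence $\bR_\varepsilon=\tI\bR$ on this event.
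\end{proof}

\end{document}
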